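# Score Lattices and the Limits of Approximate Truthfulness in Forecasting Competitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The traditional forecasting competition awards its prize to the highest total score. Monroe, Thilagar, Hsu, and Frongillo showed that two competitive forecasters with smooth beliefs are approximately truthful on every event, and suggested that discrete beliefs behave the same way once ties are rare. We show that they do not, and that truthfulness then depends on arithmetic. Consider two equally skilled forecasters with binary signals. If their truthful score differences lie close to a lattice of spacing $h$, and far from all coarser lattices, then in every equilibrium the largest misreport has expected size $\Theta(h)$. With finitely many types of events, misreports therefore vanish in the long run if and only if the score increments are incommensurable. With two types, the rate is governed by the irrationality exponent of their ratio, and can be slower than any power of the number of events.

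## 1 Introduction

Most forecasting competitions use the *Simple Max* mechanism: add up each contestant's scores over $m$ events and select the largest total. A contestant who wants to win need not maximize her expected score, so she may misreport even under a proper scoring rule. A platform that acts on individual forecasts would like to know how large these misreports can be.

Monroe et al. [2024] gave two answers. A forecaster who is far ahead will hedge, no matter how many events there are. On the other hand, two forecasters who both have a real chance of winning misreport by only $O(m^{-1/4})$ on every event, provided their beliefs about the score differences are smooth. The authors suggest that the analysis carries over to discrete reports when ties are sufficiently rare. One might conclude that a gap in skill is the only obstacle to long-run truthfulness between two forecasters.

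We show that there is a second obstacle, which is present even when the forecasters are identical. Suppose each receives a private guess of every outcome, correct with probability $2/3$ on half of the events and $3/4$ on the rest. Under the quadratic score, in every equilibrium and for all large $m$, each forecaster misreports some event by a constant with constant probability. Under the log score, misreports vanish in every equilibrium. If we then raise the accuracy $3/4$ to $4/5$, constant misreports return under the log score too.

The explanation lies in the *stake* of an event, the number of points a truthful forecaster gains when her guess is right rather than wrong. In the three examples the ratio of the two stakes is $3/2$, $\log 3/\log 2$, and $2$. A rational ratio confines the truthful score difference to a lattice, and a forecaster can profit from how that lattice sits relative to zero.

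We first show that equilibria exist and that misreports are at most of order $h$ unless the stakes nearly fit a lattice coarser than $h$ (Theorem 1). Our main result is a matching lower bound when the stakes do nearly fit the lattice of spacing $h$ (Theorem 2). Both hold in every equilibrium and at every scale from constant $h$ down to $m^{-1/2}$. We then give an example in the belief model of Monroe et al. where ties have probability zero, yet every best response misreports by a constant (Theorem 3). Finally, we derive an exact criterion and exact exponents for long-run truthfulness, and show that tiny random event weights remove the problem.

### 1.1 Related work

Lichtendahl and Winkler [2007] showed that competing forecasters extremize on a single event. Witkowski et al. [2023] and Frongillo et al. [2021] respond by designing other mechanisms. Srinivasan et al. [2025] obtain truthful equilibria, under conditions on beliefs, when reports are scored against the ground truth. Frongillo et al. [2026] characterize equilibria of Simple Max when beliefs are common knowledge and forecasters are numerous relative to outcomes.

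The closest work is Monroe et al. [2024]. Their negative result needs a skill gap, and their positive result concerns best responses to given smooth beliefs. By contrast, we bound equilibrium misreports from both sides, with neither a skill gap nor smoothness.

Several of our tools come from elsewhere. Bell and Cover [1980] used added randomness to protect an expectation-maximizing strategy in a head-to-head contest. Cover [1991] proved competitive optimality of Huffman codes under an arithmetic condition on the source. The effect of lattices on the central limit theorem goes back to Esseen [1945], and Bobkov [2018] relates its error to Diophantine approximation. Our notion of grain is a version of the reciprocal of the essential least common denominator of Rudelson and Vershynin [2009], and Lemma 5 adapts an argument they credit to Friedland and Sodin. The existence proof uses a perturbation in the spirit of Dasgupta and Maskin [1986].

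## 2 Model

There are $m$ events with outcomes $Y_t\in\{0,1\}$, and two forecasters. Primes mark the second forecaster's variables. The first privately observes signals $X_1,\dots,X_m\in\{0,1\}$ and submits a report $r\in[\epsilon,1-\epsilon]^m$, where $\epsilon\ge0$ allows for clipping. The report may be random and may depend on all of her signals. Her total score is $\sum_t S_t(r_t,Y_t)$.

Simple Max selects the higher total and breaks ties with a fair coin. Each forecaster maximizes her probability of being selected, and *equilibrium* means Bayes–Nash equilibrium.

### 2.1 Evenly matched forecasters

Let $Z_t=\mathbf 1\{X_t=Y_t\}$ indicate that a signal is correct, and call $q_t=\mathbb E Z_t$ its *accuracy*. We assume the following throughout, for some fixed $\kappa>0$.

**Condition 1.** The triples $(Y_t,Z_t,Z'_t)$ are independent across events, and for every $t$:

1. (Symmetry) $Y_t$ is a fair coin. The pair $(Z_t,Z'_t)$ is exchangeable and independent of $Y_t$.
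2. (Uncertainty) Each of the four values of $(Z_t,Z'_t)$ has probability at least $\kappa$, and $\frac12+\kappa\le q_t\le 1-\epsilon-\kappa$.
3. (Proper scoring) For $y\in\{0,1\}$, we have $S_t(r,y)=S_t(1-r,1-y)$ and $\partial_r S_t(r,y)=w_t(r)(y-r)$, where $w_t$ is continuous with values in $[\kappa,1/\kappa]$.

The signals may be independent given the outcome. If $q_t<3/4$, they may instead be unconditionally independent, as in Monroe et al. The last item covers the quadratic score $1-(r-y)^2$, with $\epsilon=0$, and the log score, with any $\epsilon>0$.

The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line. We write $\asymp$ for equality up to such constants. All results assume that $m$ exceeds a threshold depending on $\kappa$. Unmarked norms are Euclidean.

### 2.2 Approximate truthfulness and grain

The first forecaster's belief $p_t$ about event $t$ is $q_t$ if $X_t=1$, and $1-q_t$ otherwise. Following Monroe et al., her report is *$\gamma$-$\ell^\infty$ truthful* if $\|r-p\|_\infty\le\gamma$, and *$\gamma$-$\ell^2$ truthful* if $\|r-p\|\le\gamma\sqrt m$.

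The *stake* of event $t$ is
$$a_t=S_t(q_t,1)-S_t(q_t,0)=\int_{1/2}^{q_t}w_t\ \in\ [\kappa^2,\,1/(2\kappa)].$$
It equals $2q_t-1$ for the quadratic score and $\log\frac{q_t}{1-q_t}$ for the log score. Under truthful play, the score difference is $\sum_t a_t(Z_t-Z'_t)$. To measure how well the stakes fit the lattice of spacing $1/\omega$, let
$$\delta(\omega)=\min_{n\in\mathbb Z^m}\|\omega a-n\|.$$

**Definition 1 (Grain).** Let $m^{-1/2}\le h\le\|a\|_\infty$. The competition has *grain at most $h$* if
$$\delta(\omega)\ge\log m\qquad\text{for all }\ \frac1{2\|a\|_\infty}\le\omega\le\frac1{2h}.$$
It has *grain $h$* if, in addition, $\delta(1/h)\le1/\log m$.

For $|\omega|\le1/(2\|a\|_\infty)$ we have $\delta(\omega)=|\omega|\,\|a\|\ge\kappa^2\sqrt m\,|\omega|$. In particular, every competition has grain at most $\|a\|_\infty$. If all stakes are equal, their common value is the grain.

### 2.3 Deviations

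It is convenient to describe a misreport by how it changes the stake. Let $\rho_t$ be the probability a forecaster reports for the outcome her signal points to. Her *deviation* on event $t$ and its *cost* are
$$u_t=\int_{q_t}^{\rho_t}w_t(s)\,ds,\qquad k_t(u_t)=\int_{q_t}^{\rho_t}w_t(s)(s-q_t)\,ds.$$
The feasible deviations $u$ form a box. We have $|u_t|\asymp|r_t-p_t|$ and $k_t(u_t)\asymp u_t^2$. The derivative of $k_t$ is $\rho_t-q_t$, so $k_t$ is convex.

Let $\xi_t=Z_t-q_t$, and note that $|\xi_t|\ge2\kappa$. Let $\tau_0=\kappa^2/2$. Every deviation in $[-\tau_0,\tau_0]$ is feasible, and on that interval the derivative of $k_t$ is at most $\kappa/2$ in absolute value.

The score on event $t$ is $S_t(\rho_t,Z_t)$. Up to an additive constant common to both forecasters, this equals $(a_t+u_t)\xi_t-k_t(u_t)$. Writing $k(u)=\sum_tk_t(u_t)$, the score difference under deviations $u$ and $v$ is
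$$D(u,v)=N(u,v)+k(v)-k(u),\qquad N(u,v)=\langle a+u,\xi\rangle-\langle a+v,\xi'\rangle.$$

Define the *advantage* $A(u,v)=\mathbb E\operatorname{sgn}D(u,v)$, so that the first forecaster wins with probability $(1+A)/2$. Exchangeability gives $A(u,v)=-A(v,u)$. We extend $A$ to distributions by drawing $u$ and $v$ independently. A distribution $\sigma$ is *unbeatable* if $A(u,\sigma)\le0$ for every $u$.

**Lemma 1.** *In any equilibrium, the law of each forecaster's deviation is unbeatable. Conversely, if $\sigma$ is unbeatable, it is an equilibrium for both forecasters to draw their deviations from $\sigma$, independently of their signals.*

*Proof.* Since $Y$ is uniform and independent of $(Z,Z')$, each forecaster's signal vector, taken alone, is independent of $(Z,Z')$. So if at least one forecaster draws her deviation independently of her signals, then $u$, $v$ and $(Z,Z')$ are mutually independent, and $A$ gives the true advantage.

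A forecaster can win with probability $1/2$ by copying her opponent's strategy, so both win with probability exactly $1/2$ in equilibrium. No fixed deviation $u$ can do better, which is the first claim. For the second, $A(\sigma,\sigma)=0$, and no strategy has positive advantage against $\sigma$. ∎

## 3 Dithering: an Upper Bound on Misreports

Misreporting always lowers a forecaster's expected score. It can still pay when the opponent's score lies near a lattice of spacing $h$, because a small gain may carry her past a lattice point while a larger loss crosses none. The opponent can defend herself by *dithering*: she randomizes three of her reports at scale $h$, so that her score no longer favors any position relative to the lattice. This costs her only $O(h^2)$ points.

Let $V(v)=\min(\|v\|^2,\sqrt m)$.

**Lemma 2.** *If the grain is at most $h$, there is a distribution $\pi$ over deviations vanishing outside the first three events such that, for every $v$,*
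$$\sqrt m\,A(\pi,v)\ge cV(v)-Ch^2.$$

Payoffs are discontinuous at ties, so existence of an equilibrium also needs an argument.

**Lemma 3.** *An unbeatable distribution exists.*

Both lemmas are proved in Appendix B. Together they give the upper bound.

**Theorem 1.** *An equilibrium exists. If the grain is at most $h$, then in every equilibrium each forecaster's report satisfies*
$$\mathbb E\|r-p\|_\infty\le\mathbb E\|r-p\|\le Ch.$$

*Proof.* Existence follows from Lemmas 1 and 3. By Lemmas 1 and 2, an equilibrium deviation $v$ has $\mathbb EV(v)\le Ch^2$. It remains to note that $\|v\|\le h+CV(v)/h$. If $\|v\|^2\le\sqrt m$, this is immediate. Otherwise it follows from $\|v\|\le C\sqrt m$ and $h\le C$. ∎

## 4 Overconfidence: a Matching Lower Bound

For intuition, suppose all events are identical, with accuracy $q$. Truthful forecasters tie with probability of order $m^{-1/2}$. This is small, but any single report affects the win probability only at that same order. A forecaster who slightly overstates her confidence on one event wins about a fraction $q>1/2$ of the ties. Her opponent can override this with a larger overstatement, and so on.

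To prove a lower bound, we must rule out every other defense. In particular, the opponent might blur the lattice by spreading tiny misreports over many events, while remaining nearly $\ell^\infty$ truthful. We show that such misreports produce nearly symmetric noise, and that one strategy beats this noise at all relevant scales at once.

### 4.1 The lower bound

For $\lambda\in(0,1)$, let $\nu_\lambda$ be the strategy that is truthful on events $2,\dots,m$ and deviates by $\tau$ on event 1, where $\tau$ has density proportional to $e^{-s/(\lambda h)}$ on $[0,\tau_0]$. We use an exponential density because, apart from a negligible truncation error, it gains at every harmonic of the lattice.

**Lemma 4.** *Suppose the grain is $h$. For a deviation $v$, let $\beta=\|v\|/h$ and $g=\min(1,\lambda/\beta)^3$.*

*(a) For every $v$,*
$$\frac{\sqrt m}{h}A(\nu_\lambda,v)\ge\frac{cV(v)}h-\frac C\lambda.$$

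*(b) For each $R\ge1$ there are $\gamma>0$ and $m_1$, depending only on $\kappa,\lambda,R$, such that if $m\ge m_1$, $\beta\le R$ and $\|v\|_\infty\le\gamma h$, then*
$$\frac{\sqrt m}{h}A(\nu_\lambda,v)\ge\big(ce^{-C\beta^2}-C\lambda\big)g-C\lambda^4.$$

The proof is in Appendix C. The constants $c,C$ do not depend on $\lambda$ or $R$. Theorem 1 keeps $\beta$ bounded on average, which lets us apply the lemma to an equilibrium we cannot compute.

**Theorem 2.** *If the grain is $h$, then in every equilibrium each forecaster's report satisfies*
$$\Pr\big[\|r-p\|_\infty\ge ch\big]\ge c.$$
*Consequently, $\mathbb E\|r-p\|_\infty\asymp\mathbb E\|r-p\|\asymp h$.*

*Proof.* Let $v\sim\sigma$ be an equilibrium deviation. By Theorem 1, $\mathbb E\beta\le C_1$ for a constant $C_1\ge1$. Let $\lambda$ be small, put $R=\lambda^{-5}$, and take $\gamma\le\lambda^5$ from Lemma 4(b). Suppose that $\Pr[\|v\|_\infty>\gamma h]\le\gamma$. We bound $\frac{\sqrt m}hA(\nu_\lambda,v)$ in three cases.

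- Suppose $\|v\|_\infty\le\gamma h$ and $\beta\le2C_1$. By Markov's inequality, this has probability at least $1/2-\gamma\ge1/4$. Here $g\ge(\lambda/2C_1)^3$, so part (b) gives at least $c\lambda^3$ once $\lambda$ is small.
- Suppose $\|v\|_\infty\le\gamma h$ and $2C_1<\beta\le R$. Here $g\le\lambda^3$, so part (b) gives at least $-C\lambda^4$.
- The remaining case has probability at most $(C_1+1)\lambda^5$, and part (a) gives at least $-C/\lambda$.

Averaging,
$$\frac{\sqrt m}hA(\nu_\lambda,\sigma)\ge c\lambda^3-C\lambda^4.$$
This is positive for a small $\lambda$ depending only on $\kappa$, contradicting Lemma 1. Hence $\Pr[\|v\|_\infty>\gamma h]>\gamma$, where $\gamma$ depends only on $\kappa$. The last claim follows by combining this with Theorem 1. ∎

### 4.2 Rare ties are not enough

Theorem 2 of Monroe et al. concerns a best response to a given belief that is independent across events. It has four hypotheses:

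1. The total score difference is absolutely continuous.
2. The score difference on each event has variance bounded below.
3. The forecaster is competitive (their Condition 3). Given item 2, this holds for large $m$ if truthful reporting wins with probability at least $1/2-o(1)$ and no report wins with probability above $1/2+o(1)$.
4. The score difference on each event has a density of bounded variation.

Their Appendix C suggests that the result extends to discrete reports if ties have probability $O(1/m)$. The next example shows that no bound on ties can replace item 4.

**Theorem 3.** *Take the quadratic score, $\epsilon=0$, and identically distributed events. There are $\gamma_0>0$ and an opponent who is truthful on all events but one, such that for all large $m$ items 1–3 hold and ties have probability zero for every report. Best responses exist, and none is $\gamma_0$-$\ell^\infty$ truthful.*

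*Proof.* The grain is the common stake $h=2q-1\ge2\kappa$. Let the opponent play $\nu_\lambda$ for a small constant $\lambda$.

For each realization of $Z'_1$, her score is a smooth function of $\tau$ with nonzero derivative. This gives item 1. Ties therefore have probability zero, so the win probability is continuous in the report and best responses exist. Item 2 holds because $Z'_t$ has variance bounded below even given $Z_t$, and the opponent's stake is always at least $h$.

Choose $R=R(\kappa,\lambda)$ so that, for large $m$, Lemma 4(a) gives $A(\nu_\lambda,u)\ge0$ whenever $\|u\|>Rh$. Lemma 4(b) covers the other deviations with small entries. By antisymmetry,
$$A(u,\nu_\lambda)\le C\lambda/\sqrt m\qquad\text{whenever }\|u\|_\infty\le\gamma h.\tag{1}$$

Now let $u$ equal $\sqrt\lambda\le\tau_0$ on event 2 and zero elsewhere. With $K=\sum_t(Z_t-Z'_t)$, the score difference is
$$hK+\big(\sqrt\lambda\,\xi_2-k_2(\sqrt\lambda)\big)-\big(\tau\xi'_1-k_1(\tau)\big).$$
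The last two terms total at most $4\tau_0<h$ in absolute value. They therefore matter only when $K=0$, and the other values of the symmetric variable $K$ contribute nothing to the advantage.

When $K=0$, the score difference has the sign of $\xi_2$ unless $\tau\ge\kappa\sqrt\lambda/2$. This exception is independent of the signals and outcomes, and has probability at most $e^{-c/\sqrt\lambda}$. By the local central limit theorem, $\Pr[K=0]\asymp m^{-1/2}$ and $\Pr[Z_2=1\mid K=0]\to q$. Hence
$$A(u,\nu_\lambda)\ge\big(2q-1-2e^{-c/\sqrt\lambda}-o(1)\big)\Pr[K=0]\ge c/\sqrt m.$$
For small $\lambda$ this exceeds the bound in (1), so every best response has $\|u\|_\infty>\gamma h$.

Finally, truthful reporting has advantage at least $-\Pr[K=0]$, and by Lemma 4(a) no report has advantage above $C/(\lambda\sqrt m)$. This gives item 3. ∎

## 5 Characterizing Long-Run Truthfulness

Suppose the events cycle through a fixed finite list of types, with stakes $\alpha_1\ge\dots\ge\alpha_d$. For each $m$, choose any equilibrium and either forecaster, and let $\Gamma_m=\mathbb E\|r-p\|_\infty$. Write $|z|_{\mathbb Z}$ for the distance from $z$ to the nearest integer. Then
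$$\sqrt{\lfloor m/d\rfloor}\,\max_l|\omega\alpha_l|_{\mathbb Z}\le\delta(\omega)\le\sqrt m\,\max_l|\omega\alpha_l|_{\mathbb Z}.\tag{2}$$

**Corollary 1.** *$\Gamma_m\to0$ if and only if some ratio $\alpha_l/\alpha_1$ is irrational. Otherwise $\Gamma_m\asymp h$ for all large $m$, where $h$ is the largest number of which every stake is an integer multiple.*

*Proof.* If all ratios are rational, the continuous function $\max_l|\omega\alpha_l|_{\mathbb Z}$ vanishes exactly at the multiples of $1/h$. It is thus bounded below on $[1/(2\alpha_1),1/(2h)]$. By (2), the grain is $h$ for large $m$, and Theorem 2 applies.

If some ratio is irrational, the function vanishes only at zero. For every fixed $h\in(0,\alpha_1]$, the grain is then at most $h$ for large $m$, and Theorem 1 applies. ∎

This proves the examples in the introduction. It also shows that with a single type of event, no scoring rule satisfying Condition 1 achieves long-run $\ell^\infty$ truthfulness. The quadratic score fails whenever the accuracies are rational.

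We can also find the rate. The *irrationality exponent* of an irrational $\alpha$ is the supremum $\mu$ of those $s$ for which $|\alpha-P/Q|\le Q^{-s}$ holds for infinitely many reduced fractions $P/Q$. It equals $2$ for almost every $\alpha$, and it takes every value in $[2,\infty]$.

**Corollary 2.** *Let $d=2$, and let $\alpha=\alpha_2/\alpha_1$ be irrational with exponent $\mu$. If $\mu=2$, then $\Gamma_m\le m^{-1/2+o(1)}$. If $2<\mu\le\infty$, then*
$$\limsup_{m\to\infty}\frac{\log\Gamma_m}{\log m}=-\frac1{2\mu-2}.$$

*Proof.* For $\omega\ge1/(2\alpha_1)$, let $Q_\omega\ge1$ be an integer nearest to $\omega\alpha_1$. Then $|Q_\omega\alpha|_{\mathbb Z}\le|\omega\alpha_1|_{\mathbb Z}+|\omega\alpha_2|_{\mathbb Z}$, so (2) gives
$$\delta(\omega)\ge c\sqrt m\,|Q_\omega\alpha|_{\mathbb Z}.\tag{3}$$

The upper bound is trivial if $\mu=\infty$. Otherwise fix $s>\mu$. There is $b>0$ with $|Q\alpha|_{\mathbb Z}\ge bQ^{1-s}$ for all $Q\ge1$. By (3), for large $m$ the grain is at most $(\log^2m/\sqrt m)^{1/(s-1)}$. Apply Theorem 1 and let $s\downarrow\mu$.

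For the lower bound, fix $2<s<s'<\mu$. Take a reduced fraction with $|Q\alpha-P|\le Q^{1-s'}$ and $Q$ large. Set $m=\lceil Q^{2s-2}\rceil$ and $h=\alpha_1/Q\ge m^{-1/2}$. By (2),
$$\delta(1/h)\le2Q^{s-s'}\le1/\log m.$$
For $1/(2\alpha_1)\le\omega\le1/(2h)$ we have $1\le Q_\omega<Q$, and hence $|Q_\omega\alpha|_{\mathbb Z}\ge1/Q-Q^{1-s'}\ge1/(2Q)$. By (3), $\delta(\omega)\ge cQ^{s-2}\ge\log m$.

The grain is therefore $h$, and Theorem 2 gives $\Gamma_m\ge cm^{-1/(2s-2)}$ for infinitely many $m$. Let $s\uparrow\mu$. ∎

Thus every decay exponent in $[0,1/2)$ occurs. The rate $m^{-1/4}$ known for smooth beliefs fails once $\mu>3$. For $\mu=\infty$, misreports vanish but obey no polynomial bound.

Since the obstacle is arithmetic, a very small change to the rules removes it.

**Corollary 3.** *Take any competition satisfying Condition 1. Multiply each $S_t$ by an independent, publicly announced weight, uniform on $[1,1+\eta]$, where $\eta=\log^2m/\sqrt m$. With probability $1-o(1)$ over the weights, every equilibrium has $\mathbb E\|r-p\|\le C/\sqrt m$.*

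*Proof.* Condition 1 still holds with $\kappa/2$. Fix $\omega\in[\kappa/2,\sqrt m]$. Each new value $\omega a_t$ is uniform on an interval of length at least $c\eta$. So, for a smaller constant $c$, we have $|\omega a_t|_{\mathbb Z}\ge c\eta$ with probability at least $1/2$. By Hoeffding's inequality, $\delta(\omega)\ge c\log^2m$ except with probability $e^{-m/8}$.

The function $\delta$ is $C\sqrt m$-Lipschitz. A union bound over a grid of spacing $m^{-1/2}$ shows that the grain is at most $m^{-1/2}$ with probability $1-o(1)$. Apply Theorem 1. ∎

## 6 Discussion

Equal skill, growing variance, and rare ties do not make Simple Max truthful on every event. For evenly matched forecasters with binary signals, misreports have the size of the lattice that their truthful scores nearly occupy.

**Implications for practice.** These misreports differ from hedging in their extent. By Theorem 1, the normalized $\ell^2$ error is always $O(m^{-1/2})$ in expectation, so a platform that only averages over events has little to fear. The risk is to a platform that relies on each individual forecast. Corollary 3 offers it a remedy that still awards the prize to the highest total.

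**Future work.** Our bounds match when the competition has a grain. For stakes that fit a lattice only moderately well, we prove only the upper bound, and we do not resolve scales below $m^{-1/2}$. We have not tried to compute the constants. Richer signals and more than two forecasters also remain open. In those settings a forecaster may have reason to adjust all of her reports slightly, which could itself blur the lattice.

## A Fourier Estimates

Assume throughout that the grain is at most $h$. Write $e(z)=\exp(2\pi iz)$ and $\varphi_D(\omega)=\mathbb E\,e(\omega D)$. For a bounded random variable $D$, Dirichlet's integral and bounded convergence give
$$\mathbb E\operatorname{sgn}D=\frac2\pi\int_0^\infty\operatorname{Im}\varphi_D(\omega)\,\frac{d\omega}\omega=L(D)+H(D).$$
Here the *low part* $L$ integrates up to $\omega_0=\kappa/8$, and the *high part* $H$ is the remaining improper integral.

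### A.1 Single events

Let $\chi_t(z,z')=\mathbb E\,e(z\xi_t-z'\xi'_t)$, so that
$$\varphi_{N(u,v)}(\omega)=\prod_t\chi_t\big(\omega(a_t+u_t),\,\omega(a_t+v_t)\big).$$
Given $Z'_t$, the variable $Z_t$ is Bernoulli with parameter in $[\kappa,1-\kappa]$. Hence $|\chi_t(z,z')|\le\exp(-c|z|_{\mathbb Z}^2)$ for all $z,z'$. It follows that, for every $v$,
$$\prod_{t>3}\big|\chi_t\big(\omega a_t,\,\omega(a_t+v_t)\big)\big|\le Ce^{-c\delta(\omega)^2}.\tag{4}$$

For $|z|,|z'|\le1/16$ we also have
$$|\chi_t(z,z')|\ge e^{-C(z^2+z'^2)},\qquad|\arg\chi_t(z,z')|\le C|z-z'|(z^2+z'^2).\tag{5}$$
Indeed, the real part is at least $\max\{\cos(\pi/4),\,1-C(z^2+z'^2)\}$. The imaginary part vanishes at $z'=z$ by exchangeability. Since $\mathbb E\xi'_t=0$, its derivative in $z'$ is
$$2\pi\,\mathbb E\big[\xi'_t\big(1-\cos2\pi(z\xi_t-z'\xi'_t)\big)\big]=O(z^2+z'^2).$$

Finally, let $f$ be a nonincreasing density on $[0,\tau_0]$. For $\omega>0$ and either value of $\xi_t$,
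$$\Big|\int e\big(\omega(s\xi_t-k_t(s))\big)f(s)\,ds\Big|\le\frac{Cf(0)}\omega,\tag{6}$$
and the same holds with $k_t$ omitted. To see this, recall van der Corput's test: if $\phi'$ is monotone and $|\phi'|\ge\Theta$ on an interval, the integral of $e(\phi)$ over that interval is $O(1/\Theta)$. Our phase has a monotone derivative of absolute value at least $\kappa\omega$. Apply the test to each superlevel set of $f$ and integrate over the levels.

### A.2 High frequencies

**Lemma 5.** *For any constant $c>0$ and any interval $I$ of length $1/h$, we have $\int_Ie^{-c\delta(\omega)^2}d\omega\le C/\sqrt m$.*

*Proof.* Definition 1 and the remark following it give
$$\delta(\omega)\ge\min(\kappa^2\sqrt m\,|\omega|,\ \log m)\qquad\text{for }|\omega|\le1/(2h).\tag{7}$$
Let $\omega^*$ minimize $\delta$ on one half of $I$. Since $\delta$ is even and subadditive, $\delta(\omega-\omega^*)\le2\delta(\omega)$ on that half. By (7), the integral over that half is at most
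$$\int_{\mathbb R}e^{-c\kappa^4ms^2/4}\,ds+\sqrt m\,e^{-c\log^2m/4}\le C/\sqrt m.\qquad∎$$

We use two consequences. First, define the windows $I_j=[(j-\frac12)/h,\ (j+\frac12)/h]$ for $j\ge1$. Suppose $|\varphi_D|\le Ce^{-c\delta^2}$ everywhere and $|\varphi_D|\le b_je^{-c\delta^2}$ on $I_j$. Then
$$|H(D)|\le m^{-2}+\frac{Ch}{\sqrt m}\sum_{j\ge1}\frac{b_j}j.\tag{8}$$
The first term bounds the contribution of $[\omega_0,1/(2h)]$, where $\delta\ge\log m$. The $j$th summand bounds the contribution of $I_j$.

Second, Esseen's concentration inequality [Rudelson and Vershynin, 2009, Lemma 3.4] states that $\sup_b\Pr[|B-b|\le h]\le Ch\int_{-1/h}^{1/h}|\varphi_B|$ for any random variable $B$. By (4) and Lemma 5, for every $v$,
$$\sup_b\Pr\big[|N(0,v)-b|\le h\big]\le Ch/\sqrt m.\tag{9}$$

### A.3 Low frequencies

**Lemma 6.** *If $u$ vanishes outside the first three events, then for every $v$,*
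$$|L(N(u,v))|\le C\|u-v\|/m,\qquad\sqrt m\,L(D(u,v))\ge cV(v)-C\|u\|^2-C/m.$$

*Proof.* Let $M(\omega)=|\varphi_{N(u,v)}(\omega)|$. Every feasible stake is at most $1/(2\kappa)$ in absolute value, so (5) applies on $[0,\omega_0]$. With (4), it gives
$$e^{-Cm\omega^2}\le M(\omega)\le Ce^{-cm\omega^2}.$$
It also shows that the arguments of the factors sum to at most $C\omega^3\|u-v\|_1\le C\omega^3\sqrt m\,\|u-v\|$ in absolute value. Thus, for any real $\Delta$,
$$L(N(u,v)+\Delta)=\Lambda(\Delta)+O(\|u-v\|/m),\qquad\Lambda(\Delta)=\frac2\pi\int_0^{\omega_0}M(\omega)\frac{\sin2\pi\omega\Delta}\omega\,d\omega.$$
Taking $\Delta=0$ proves the first claim. Note also that $|\Lambda(\Delta)|\le C|\Delta|/\sqrt m$.

The function $M$ is nonincreasing on $[0,\omega_0]$. This is because the squared modulus of each factor has the form $\mathbb E\cos(2\pi\omega G)$, where $G$ is a difference of two independent copies of that event's term and $|G|\le1/\kappa$.

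Let $\omega(y)=\sup\{\omega\le\omega_0:M(\omega)\ge y\}$ and $\operatorname{Si}(z)=\int_0^z\frac{\sin s}s\,ds$. Integrating over the level sets of $M$,
$$\Lambda(\Delta)=\frac2\pi\int_0^1\operatorname{Si}\big(2\pi\Delta\,\omega(y)\big)\,dy.$$
We have $\operatorname{Si}(z)\ge c\min(z,1)$ for $z\ge0$, and $\omega(y)\ge c/\sqrt m$ for $y\le1/2$. So $\sqrt m\,\Lambda(\Delta)\ge c\min(\Delta,\sqrt m)$ for $\Delta\ge0$.

Taking $\Delta=k(v)-k(u)$, of either sign, we obtain
$$\sqrt m\,L(D(u,v))\ge cV(v)-C\|u\|^2-C(\|u\|+\|v\|)/\sqrt m.$$
It remains to absorb the last term. We have $\|u\|/\sqrt m\le\|u\|^2+1/m$. If $\|v\|^2\le\sqrt m$, then $C\|v\|/\sqrt m\le\frac c2V(v)+O(1/m)$ by the AM–GM inequality. Otherwise $C\|v\|/\sqrt m=O(1)$, which is at most $\frac c2V(v)=\frac c2\sqrt m$ for large $m$. ∎

## B Proofs Omitted from Section 3

### B.1 Proof of Lemma 2

Let $T$ have density proportional to $(\sin(\kappa z)/z)^4$, a standard smoothing kernel. It has finite variance. Its Fourier transform is a fourfold convolution of the indicator of $[-\kappa/2\pi,\kappa/2\pi]$, up to a constant, so $\varphi_T(z)=0$ for $|z|\ge\kappa$.

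Define $\pi$ by drawing three independent deviations:

- $u_1=hT$ if $|hT|\le\tau_0$, and $u_1=0$ otherwise;
- $u_2$ and $u_3$ uniform on $[0,\kappa^3h]\subseteq[0,\tau_0]$.

Let $D=D(u,v)$ with $u\sim\pi$. Since $\mathbb E\|u\|^2\le Ch^2$ and $1/m\le h^2$, Lemma 6 gives $\sqrt m\,L(D)\ge cV(v)-Ch^2$.

For the high part, let $\omega\in I_j$ and condition on $(\xi,\xi')$. Since $|\omega h\xi_1|\ge\kappa$, we have $\mathbb E_T\,e(\omega hT\xi_1)=0$. Therefore
$$\big|\mathbb E_{u_1}e\big(\omega(u_1\xi_1-k_1(u_1))\big)\big|\le2\Pr[|hT|>\tau_0]+2\pi\omega\,\mathbb Ek_1(u_1)\le Ch^2+C\omega h^2\le Cjh.$$
So event 1 contributes a factor of modulus at most $Cjh$ to $\varphi_D$. By (6), events 2 and 3 each contribute at most $C/j$. The other events are covered by (4).

We may thus take $b_j=Ch/j$ in (8), which gives $|H(D)|\le Ch^2/\sqrt m$. ∎

### B.2 Proof of Lemma 3

The payoff $A_n(u,v)=\mathbb E\tanh(nD(u,v))$ is continuous and antisymmetric on a compact box. By the minimax theorem for continuous games, there is $\sigma_n$ with $A_n(u,\sigma_n)\le0$ for all $u$. Pass to a subsequence converging weakly to some $\sigma$.

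Call $u$ *regular* if $\Pr[D(u,v)=0]=0$ when $v\sim\sigma$. For regular $u$, weak convergence gives $A(u,\sigma)=\lim A_n(u,\sigma_n)\le0$.

Next suppose that $u$ is not a vertex of the box, so some coordinate $t$ is interior. Let $u^s$ be $u$ with $s$ added to that coordinate. For small $s$, the derivative of $D(u^s,v)$ in $s$ is $Z_t-\rho_t\ne0$. Thus $D(u^s,v)$ is strictly monotone in $s$ in every realization. The events $\{D(u^s,v)=0\}$ are then disjoint for distinct $s$, so $u^s$ is regular for all but countably many $s$. Strict monotonicity also gives
$$\tfrac12\big(\operatorname{sgn}D(u^s,v)+\operatorname{sgn}D(u^{-s},v)\big)\to\operatorname{sgn}D(u,v)\qquad\text{as }s\downarrow0.$$
Taking the limit along values of $s$ for which both $u^{s}$ and $u^{-s}$ are regular, we get $A(u,\sigma)\le0$.

Finally, apply Lemma 2 with $h=\|a\|_\infty$. The strategy $\pi$ never plays a vertex, so $A(\pi,\sigma)\le0$ and $\mathbb E_\sigma V(v)\le C$. Hence $k(v)\le C\sqrt m$ with probability $1-O(m^{-1/2})$. A vertex $u$ has $k(u)\ge cm$, while $N(u,v)$ has mean zero and variance $O(m)$. By Chebyshev's inequality, $A(u,\sigma)=-1+O(m^{-1/2})<0$. ∎

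## C Proof of Lemma 4

Let $u=(\tau,0,\dots,0)\sim\nu_\lambda$, and abbreviate $D=D(u,v)$ and $N=N(u,v)$. Put $\ell=\lambda h$ and $\vartheta=e^{-\tau_0/\ell}\le e^{-\kappa^3/\lambda}$. The density of $\tau$ is at most $C\ell^{-1}e^{-s/\ell}$.

By (4) and (6), the bound (8) applies to both $D$ and $N$ with
$$b_j=C/(\lambda j).\tag{10}$$
So $|H(D)|\le Ch/(\lambda\sqrt m)$. Lemma 6 gives $\sqrt m\,L(D)\ge cV(v)-Ch^2$, and part (a) follows.

For part (b), we first show that the costs can be ignored, and then compute the advantage without them.

### C.1 Removing the costs

We claim that
$$\mathbb E\operatorname{sgn}D\ge\mathbb E\operatorname{sgn}N-C\lambda g\,h/\sqrt m.\tag{11}$$

Let $B=N(0,v)$, so that $N=B+\tau\xi_1$ and $D=N+k(v)-k_1(\tau)$. We can have $\operatorname{sgn}D<\operatorname{sgn}N$ only if
$$k_1(\tau)>k(v)\qquad\text{and}\qquad0\le B+\tau\xi_1\le k_1(\tau).$$
The first condition forces $\tau\ge c\|v\|$. Since $k_1(\tau)\le\min(\tau|\xi_1|/4,\ C\tau^2)$, the second forces $\tau\asymp|B|$ and confines $\tau$ to within $CB^2$ of $|B/\xi_1|$.

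Given $(\xi,\xi')$, the probability that both conditions hold is therefore at most
$$C\ell^{-1}B^2e^{-c|B|/\ell}\,\mathbf 1\{|B|\ge c\|v\|\}\le C\ell\,e^{-c\beta/\lambda}e^{-c|B|/h},$$
where we decreased $c$ and used $\ell\le h$. Now $\ell\le C\lambda$ and $e^{-c\beta/\lambda}\le Cg$. Summing (9) over intervals of length $2h$ gives $\mathbb Ee^{-c|B|/h}\le Ch/\sqrt m$. This proves (11).

### C.2 The contribution of each window

Fix $\kappa,\lambda,R$. Consider any sequence of competitions, grains $h$, and deviations $v$ with $m\to\infty$, $\beta\le R$ and $\|v\|_\infty/h\to0$. It suffices to prove the inequality in (b) eventually along every such sequence, since if no $\gamma$ and $m_1$ worked, there would be a sequence violating it throughout. All limits below are along the sequence.

Define
$$\Pi(\omega)=\prod_{t\ge2}\chi_t\big(\omega a_t,\,\omega(a_t+v_t)\big),\qquad W_j=\frac{2\sqrt m}\pi\int_{I_j}|\Pi(\omega)|\,d\omega,\qquad\zeta_j=\operatorname{Im}\mathbb E\,e(j\tau\xi_1/h).$$
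By (4) and Lemma 5, $0\le W_j\le C$. By (6), $|\zeta_j|\le C/(\lambda j)$. We will show that
$$\frac{\sqrt m}h\,\mathbb E\operatorname{sgn}N=\sum_{j\ge1}\frac{W_j\zeta_j}j+o(1),\tag{12}$$
and that for each fixed $j$, eventually,
$$W_j\ge ce^{-Cj^2\beta^2}.\tag{13}$$

By Lemma 6, $|L(N)|\le C(1+R)h/m$, which is negligible. So is the contribution of $[\omega_0,1/(2h)]$. By (8) and (10), window $j$ contributes at most $C/(\lambda j^2)$ to the left side of (12), and the $j$th term on the right obeys the same bound. It is therefore enough to compare them for each fixed $j$.

Substitute $\omega=j/h+s/\sqrt m$. The contribution of window $j$ and the weight $W_j$ become
$$\frac2\pi\int\frac{\operatorname{Im}\varphi_N(\omega)}{\omega h}\,ds\qquad\text{and}\qquad\frac2\pi\int|\Pi(\omega)|\,ds,$$
both over $|s|\le\sqrt m/(2h)\le m$. By subadditivity, (7), and $\delta(1/h)\le1/\log m$,
$$\delta(\omega)\ge\min(\kappa^2|s|,\ \log m)-j/\log m.$$
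By (4), the part of either integral with $|s|>s_0$ is thus arbitrarily small once $s_0$ and $m$ are large. We may restrict to bounded $s$, where the following estimates are uniform.

Let $n\in\mathbb Z^m$ be nearest to $a/h$, and put $z=\omega a-jn$ and $z'=z+\omega v$. Since $\xi_t-\xi'_t$ is an integer, subtracting the same integer from both arguments of $\chi_t$ leaves it unchanged. Hence $\Pi(\omega)=\prod_{t\ge2}\chi_t(z_t,z'_t)$. From $z=j(a/h-n)+sa/\sqrt m$ we get
$$\|z\|_\infty=o(1),\qquad\|z'-z\|_\infty=o(1),\qquad\|z\|\le C|s|+o(1),\qquad\|z'-z\|\le2j\beta.$$

Now (5) applies. The arguments of the factors of $\Pi$ sum to $O\big(\|z'-z\|_\infty(\|z\|^2+\|z'\|^2)\big)=o(1)$. This is the sense in which many tiny misreports produce symmetric noise. We conclude that
$$\Pi(\omega)=|\Pi(\omega)|+o(1),\qquad|\Pi(\omega)|\ge c\exp(-Cs^2-Cj^2\beta^2).$$
Integrating the second estimate over $|s|\le1$ proves (13).

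The factor of $\varphi_N$ from event 1 is
$$\mathbb E\,e(z_1\xi_1-z'_1\xi'_1+\omega\tau\xi_1)=\mathbb E\,e(j\tau\xi_1/h)+o(1).$$
Thus $\operatorname{Im}\varphi_N(\omega)=|\Pi(\omega)|\zeta_j+o(1)$. Since $\omega h=j+o(1)$, this proves (12).

### C.3 Summing the windows

Direct integration gives, for real $x$,
$$\mathbb E\,e(x\tau)=\frac1{1-2\pi ix\ell}\cdot\frac{1-\vartheta\,e(x\tau_0)}{1-\vartheta}.$$
The second factor is $1+O(\vartheta)=1+O(\lambda^5)$. At $x=j\xi_1/h$, the first has modulus $O(1/(j\lambda))$.

Write $q=q_1$ and $\theta=2\pi j\lambda$. Averaging over the two values of $\xi_1$,
$$\begin{aligned}\zeta_j&=\frac{q(1-q)\theta}{1+(1-q)^2\theta^2}-\frac{q(1-q)\theta}{1+q^2\theta^2}+O(\lambda^4/j)\\&=\frac{q(1-q)(2q-1)\,\theta^3}{\big(1+(1-q)^2\theta^2\big)\big(1+q^2\theta^2\big)}+O(\lambda^4/j).\end{aligned}$$
The main term is positive for every $j$, and it is at least $c(j\lambda)^3$ when $j\lambda\le1$. The error terms contribute $O(\lambda^4)$ to (12) in total.

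Let $J=\max\big(1,\lfloor1/\max(\lambda,\beta)\rfloor\big)$. Then $J\le1/\lambda$, $J\beta\le\max(1,\beta)$, and $(J\lambda)^3\ge g/8$. Since $\lambda$ is fixed, (13) eventually holds for all $j\le J$. Dropping the nonnegative main terms with $j>J$ from (12),
$$\begin{aligned}\frac{\sqrt m}h\,\mathbb E\operatorname{sgn}N&\ge ce^{-C\beta^2}\lambda^3\sum_{j\le J}j^2-C\lambda^4-o(1)\\&\ge ce^{-C\beta^2}g-C\lambda^4-o(1).\end{aligned}$$
The $o(1)$ term is eventually below $\lambda^4$. Combining this with (11) proves part (b). ∎
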